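\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Advertising Early under Word-of-Mouth:\\ A Short Proof through the Reputation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm whose customers talk about its fill rate can build a reputation both by
advertising and by serving them well. Dipkaya, Batun and \c{C}avdar model this
situation over a finite horizon, with two advertisement levels and no
discounting. Their main result is that a forward-looking firm with flexible
capacity does best by meeting all demand and advertising at the high level first
and at the low level afterwards. We give a short proof for all parameter values
of their model. The gap between the reputation and its maximum is bounded below
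by an explicit product, the bound is attained when demand is met, and sorting the
advertisements minimizes it in all periods at once. This settles the capacity and
advertisement decisions together, without an exchange argument. We also determine
the ties: an optimal sequence can be out of order, but only up to the first
period with demand. The same formula covers a constant capacity that demand
cannot exceed. It also leads to a short proof that, under flexible capacity, a
myopic firm that breaks ties toward the low level uses the high level no more
often than a forward-looking one.
\end{abstract}

\section{Introduction}

Advertisement reaches customers before they try a service, while word-of-mouth
(WoM) begins only after someone has tried it. A firm that advertises therefore
gains in two ways: it raises today's demand, and it may bring forward the day on
which satisfied customers start to speak for it. Dipkaya, Batun and \c{C}avdar
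\cite{DBC} capture both effects in a finite-horizon model without discounting.
In each period the firm picks a capacity and one of two advertisement levels,
high ($H$) or low ($L$). They distinguish two firms:
\begin{itemize}
\item[(i)] the \emph{aware firm}, which maximizes the total profit;
\item[(ii)] the \emph{naive firm}, which maximizes the profit of the current period.
\end{itemize}
Their central structural result \cite[Propositions 1 and 2]{DBC} says that, when
capacity is flexible, it is optimal for the aware firm to match capacity to
demand and never to return to $H$ after using $L$. We address three questions
about this result:
\begin{itemize}
\item Is there a single reason for both the capacity rule and the advertisement rule?
\item Does every optimal plan have this form, or only some optimal plan?
\item What does the same reasoning give for the naive firm and for constant capacity?
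\end{itemize}

The first question is answered by looking at one minus the reputation, which we
call the \emph{reputation gap}. An advertisement multiplies the gap by a constant.
So does a period in which demand is positive and fully met. The gap can thus be
written as a product, and the best order of the factors can be read from it. The
whole proof of the main result is in Appendices \ref{app:lemma} and
\ref{app:main}, and it uses no result of \cite{DBC}.

The second question needs some care. The proof in \cite{DBC} shows that some
optimal plan has the stated form. We show by an example that other optimal plans
need not have it, and we identify all of them. In particular, every optimal plan
has the stated form if a high advertisement attracts demand in the first period.
For the third question, we reprove the single switch under a constant capacity
that demand cannot exceed, and the comparison between the two firms under
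flexible capacity \cite[Propositions 4 and 3]{DBC}.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up
the model. Section \ref{sec:analysis} states the results, Section
\ref{sec:example} gives the example, and Section \ref{sec:conclusion} concludes.
Proofs are collected in the appendices.

\section{Literature Review}\label{sec:lit}

The closest work is that of Dipkaya et al.\ (2022), to whom the model and the
single-switch result are due \cite{DBC}. They first prove the capacity rule, and
then argue that profit is monotone in the starting reputation. With these two
facts, they exchange an adjacent pair $L,H$ and expand the resulting reputations
in three cases, according to which of the two orders attracts demand. A second
exchange argument handles ample constant capacity. In two of their three cases
they notice that the expansion is symmetric in $H$ and $L$, and our product
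formula explains this symmetry. A journal version of their study has appeared
\cite{BCD}. We have not consulted its full text, so all comparisons and
proposition numbers here refer to \cite{DBC}.

The idea that advertising acts on the part of the market not yet won goes back
to Vidale and Wolfe (1957) \cite{VW}, and Sethi (1973) solves the associated
optimal control problem \cite{Sethi}. Horsky and Simon (1983) find that
advertising should start high and then decline in a diffusion model with WoM
\cite{HS}.

In terms of technique, Mor\u{a}rescu et al.\ (2020) are the nearest to us. For
campaigns broadcast on a social network, they express the distance to the
marketer's target opinion as a product with one factor per campaign, and show
that spending the budget as early as possible is optimal
\cite[Section 4]{MVBL}. Their model has no capacity decision and no threshold
below which WoM is silent. Comparing a sequence with its monotone rearrangement
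is also classical \cite[Chapter X]{HLP}. We claim neither device as new. What we
add is the observation that the start of WoM is determined by the advertisement
factors alone. This gives one product that bounds the gap under every capacity
policy.

\section{Modeling}\label{sec:model}

We use the model of \cite{DBC}. There are $N$ periods. The firm enters period $i$
with reputation $R_i\in[0,1]$ and chooses an advertisement level
$A_i\in\{L,H\}$, where $0\le L<H\le1$, and a capacity $S_i\ge0$. The reputation
after advertisement and the demand are
\[
R_i'=R_i+(1-R_i)A_i^{\alpha},\qquad
D_i=\Lambda\max\{0,\,1-q/R_i'\},
\]
with $D_i=0$ if $R_i'=0$. Here $\alpha>0$ is the advertisement resistance and
$\Lambda>0$ is the market size. The number $q=(u+p)/m\in(0,1)$ is formed from the
reservation utility $u$, the price $p$ and the monetary value of reputation $m$.
If $D_i>0$, the fill rate is $F_i=\min\{S_i,D_i\}/D_i$ and
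$R_{i+1}=(1-w)R_i'+wF_i$, where $w\in[0,1]$ is the weight of WoM. If $D_i=0$,
then $R_{i+1}=R_i'$. The total profit is
\[
\Pi=\sum_{i=1}^N\pi_i,\qquad \pi_i=p\min\{S_i,D_i\}-cS_i-c_AA_i,
\]
where $p>c>0$ and $c_A>0$. The model is deterministic, so a policy amounts to a
\emph{plan} $(A_i,S_i)_{i=1}^N$. A plan \emph{meets all demand} if $S_i\ge D_i$
for every $i$.

Let $x_i=1-R_i$ and $y_i=1-R_i'$ be the reputation gaps before and after
advertisement, and put $b=1-q$. The dynamics become
\begin{equation}\label{eq:dyn}
y_i=(1-A_i^\alpha)\,x_i,\qquad
x_{i+1}=\begin{cases}
y_i, & \text{if } y_i\ge b,\\
(1-w)\,y_i+w(1-F_i), & \text{if } y_i<b.
\end{cases}
\end{equation}
Demand is $D_i=d(y_i)$, where $d(y)=\Lambda\bigl(1-q/(1-y)\bigr)$ for $y\le b$
and $d(y)=0$ for $y\ge b$. The function $d$ is non-increasing, and it is strictly
decreasing on $[0,b]$.

\subsection{Variable Capacity}

\textbf{Aware firm:} The firm chooses a plan that maximizes $\Pi$. We call such
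a plan \emph{optimal}.

\noindent\textbf{Naive firm:} In each period the firm maximizes $\pi_i$ given
$R_i$. Since $p>c>0$, it sets $S_i=D_i$. As in the decision rule of \cite{DBC},
it chooses $L$ when the two levels give the same $\pi_i$.

\subsection{Constant Capacity}

Here $S_i=S$ is given, and only the advertisement sequence is chosen.

\section{Analysis}\label{sec:analysis}

For an advertisement sequence $A$, define
\begin{equation}\label{eq:product}
z_i=(1-R_1)\prod_{j=1}^{i}(1-A_j^\alpha),\qquad
t=\min\{i: z_i<b\},\qquad
y_i^A=z_i\,(1-w)^{\max\{i-t,\,0\}},
\end{equation}
with $t=N+1$ if no $z_i$ is below $b$, and with $0^0=1$. The number $z_i$ is the
gap that advertisement alone would leave, and $t$ turns out to be the first
period with demand. One property of \eqref{eq:product} is immediate:
\begin{equation}\label{eq:mono}
\text{lowering the $z_i$ cannot increase $t$, and hence cannot increase any $y_i^A$.}
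\end{equation}

\begin{lemma}\label{lem}
Every plan with advertisement sequence $A$ satisfies $y_i\ge y_i^A$ for all $i$.
Equality holds for all $i$ if the plan meets all demand.
\end{lemma}

See Appendix \ref{app:lemma} for the proof.

\subsection{Variable Capacity Firms}

Call a plan \emph{sorted} if $S_i=D_i$ for all $i$ and its advertisement sequence
consists of $k$ copies of $H$ followed by $N-k$ copies of $L$, for some
$0\le k\le N$. The \emph{sorted version} of a plan is the sorted plan with the
same number of high advertisements. We mark its quantities with a bar. The main
result is the following.

\begin{proposition}\label{prop:main}
Under variable capacity, every plan satisfies $D_i\le\bar D_i$ for all $i$, and
$\Pi\le\bar\Pi$. Consequently:
\begin{itemize}
\item[(i)] one of the $N+1$ sorted plans is optimal for the aware firm, and in
that plan $A_i=L$ implies $A_j=L$ for all $j>i$;
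\item[(ii)] every optimal plan has $S_i=D_i=\bar D_i$ for all $i$.
\end{itemize}
\end{proposition}

Appendix \ref{app:main} contains the proof. Proposition \ref{prop:main} gives the
capacity rule and the single switch of \cite[Propositions 1 and 2]{DBC} together.
The next result describes the remaining optimal plans. It is not needed for
Proposition \ref{prop:main}.

\begin{proposition}\label{prop:ties}
Under variable capacity, the optimal advertisement sequences of the aware firm
are exactly those obtained from an optimal sorted plan by permuting its levels in
periods $1,\dots,\min\{\bar t,N\}$. In particular, if
$R_1+(1-R_1)H^\alpha>q$, then every optimal plan is sorted.
\end{proposition}

The proof is given in Appendix \ref{app:ties}. Until the first customer arrives,
only the product of the advertisement factors matters, so their order is free.
Section \ref{sec:example} shows that such ties do occur. We now compare the two
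firms.

\begin{proposition}\label{prop:naive}
Under variable capacity, every optimal plan of the aware firm contains at least
as many high advertisements as the plan of the naive firm, which breaks ties
toward $L$.
\end{proposition}

This is \cite[Proposition 3]{DBC}, and we prove it in Appendix \ref{app:naive}.
The argument in \cite{DBC} uses the claim that the aware firm's number of high
advertisements is non-increasing in $R_1$. That claim can fail, as Section
\ref{sec:example} shows, and our proof does not use it.

\subsection{Constant Capacity Firms}

If the capacity is large enough to serve the largest possible demand, then
Lemma \ref{lem} holds with equality for every advertisement sequence. This
yields \cite[Proposition 4]{DBC}.

\begin{corollary}\label{cor}
Under a constant capacity $S\ge\Lambda(1-q)$, moving all high advertisements to
the start of the horizon lowers neither the demand of any period nor the total
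profit. Hence the aware firm has an optimal sequence in which no $H$ follows an
$L$. The description of all optimal sequences in Proposition \ref{prop:ties}
also holds, with ``sorted'' referring to the advertisement sequence only.
\end{corollary}

The proof is in Appendix \ref{app:cor}.

\section{Numerical Example and Discussion}\label{sec:example}

Take variable capacity with $N=3$, $R_1=0$, $L=1/4$, $H=1/2$, $\alpha=1$, $w=1$,
$\Lambda=30$, $p=2$, $c=1$, $u=0$, $m=4$ and $c_A=20$, so that $q=b=1/2$. Table
\ref{tab} lists the four sorted plans and one unsorted plan, each with $S_i=D_i$.

\begin{table}[ht]
\centering
\caption{Demands and profits in the example.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline\hline
Sequence & $(D_1,D_2,D_3)$ & Advertisement cost & $\Pi$\\ \hline
$L,L,L$ & $(0,\,0,\,150/37)$ & $15$ & $-405/37$\\
$H,L,L$ & $(0,\,6,\,15)$ & $20$ & $1$\\
$H,H,L$ & $(0,\,10,\,15)$ & $25$ & $0$\\
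$H,H,H$ & $(0,\,10,\,15)$ & $30$ & $-5$\\ \hline
$L,H,L$ & $(0,\,6,\,15)$ & $20$ & $1$\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Ties:} By Proposition \ref{prop:main}, the optimal profit is $1$, and
the unsorted sequence $L,H,L$ attains it. Thus \cite[Proposition 2]{DBC} has to
be read as a statement about some optimal plan, which is what its proof in
\cite{DBC} addresses. Read as a statement about all optimal plans, it is false,
and Proposition \ref{prop:ties} is the exact replacement.

\paragraph{Impact of the Starting Reputation:} Keep the other parameters and let
$N=1$. Using $H$ instead of $L$ costs $5$. At $R_1=0$ neither level attracts
demand, so $L$ is optimal. At $R_1=1/3$ the demand is $15/2$ under $H$ and $0$
under $L$, so $H$ is optimal. A better starting reputation can therefore call
for more advertisement.

\section{Conclusion}\label{sec:conclusion}

In the model of Dipkaya, Batun and \c{C}avdar, advertisement and full service
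both multiply the reputation gap by constants. A firm with flexible capacity and
a given number of high advertisements therefore maximizes its demand in every
period by using them first and serving everyone. Since costs are not discounted,
this reordering is free, and the single switch follows. When a constant capacity
can be exceeded, the term $w(1-F_i)$ in \eqref{eq:dyn} cannot in general be
avoided. Lemma \ref{lem} then gives only a bound, and we make no claim about the
optimal sequence in that case.

\begin{thebibliography}{9}
\bibitem{BCD} S. Batun, B. \c{C}avdar and A. Dipkaya. Managing word-of-mouth
through capacity and advertisement level decisions. \emph{Flexible Services and
Manufacturing Journal} 38(2) (2026), 1002--1049.
\bibitem{DBC} A. Dipkaya, S. Batun and B. \c{C}avdar. Managing word-of-mouth
through capacity allocation and advertisement. arXiv:2201.04779 (2022).
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}.
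Cambridge University Press, 1934.
\bibitem{HS} D. Horsky and L. S. Simon. Advertising and the diffusion of new
products. \emph{Marketing Science} 2(1) (1983), 1--17.
\bibitem{MVBL} I. C. Mor\u{a}rescu, V. S. Varma, L. Bu\c{s}oniu and S. Lasaulce.
Space-time budget allocation policy design for viral marketing.
arXiv:2011.08639 (2020).
\bibitem{Sethi} S. P. Sethi. Optimal control of the Vidale--Wolfe advertising
model. \emph{Operations Research} 21(4) (1973), 998--1013.
\bibitem{VW} M. L. Vidale and H. B. Wolfe. An operations-research study of sales
response to advertising. \emph{Operations Research} 5(3) (1957), 370--381.
\end{thebibliography}

\begin{appendices}

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

By \eqref{eq:dyn}, only advertisement changes the gap until some $y_i$ falls
below $b$. Hence $y_i=z_i$ for $i\le t$. In every period we have
$x_{i+1}\ge(1-w)y_i$, so $y_i\ge z_i(1-w)^{i-t}$ for $i\ge t$. If all demand is
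met, the gap never grows. It then stays below $b$ from period $t$ on, so
$x_{i+1}=(1-w)y_i$ for $i\ge t$ and the bound is an equality. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Sorting puts the smallest factors $1-A_j^\alpha$ first, so $\bar z_i\le z_i$ for
all $i$. Lemma \ref{lem} and \eqref{eq:mono} give
$\bar y_i=y_i^{\bar A}\le y_i^A\le y_i$, and therefore $\bar D_i\ge D_i$. Let
$M_i=\min\{S_i,D_i\}$ be the sales. The two plans spend the same on
advertisement, so
\[
\bar\Pi-\Pi=\sum_{i=1}^N\bigl[(p-c)(\bar D_i-M_i)+c\,(S_i-M_i)\bigr]\ge0 .
\]
The best of the $N+1$ sorted plans is thus optimal, which is (i). For an optimal
plan, each of the non-negative terms in the sum vanishes. Then
$S_i=M_i=\bar D_i$, and $M_i\le D_i\le\bar D_i$ gives (ii). \qed

\section{Proof of Proposition \ref{prop:ties}}\label{app:ties}

Take an optimal plan. Its sorted version is optimal too. By Proposition
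\ref{prop:main}(ii), the plan meets all demand and $D_i=\bar D_i$ for all $i$.
In particular $t=\bar t$, and $y_i=y_i^A$ by Lemma \ref{lem}.

Suppose the plan is not sorted, and let its last $H$ be in period $n+1$. Then
some $L$ occurs in periods $1,\dots,n$. We claim that $n<t$. Assume instead that
$n\ge t$, so that $y_n<b$.
\begin{itemize}
\item[(i)] If $y_n=0$, the gap stays zero whatever the later advertisements are.
Replacing the last $H$ by $L$ saves $c_A(H-L)>0$ and changes no demand. This
contradicts optimality.
\item[(ii)] If $y_n>0$, both factors in $y_n=z_n(1-w)^{n-t}$ are positive. The
sorted version has more high advertisements in periods $1,\dots,n$, so
$\bar z_n<z_n$. Hence $\bar y_n<y_n<b$ and $\bar D_n>D_n$, a contradiction.
\end{itemize}
So all high advertisements lie in periods $1,\dots,\min\{\bar t,N\}$, and the
sequence is a permutation of $\bar A$ within those periods.

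Conversely, permute the levels of an optimal sorted plan within those periods,
and meet demand exactly. Then $z_i\ge\bar z_i\ge b$ for $i<\bar t$, and
$z_i=\bar z_i$ for $i\ge\bar t$. By Lemma \ref{lem}, the demands are unchanged,
and hence so is the profit.

Finally, if $R_1+(1-R_1)H^\alpha>q$, a sorted plan either has $\bar t=1$ or
contains no $H$. In both cases the permutation changes nothing. \qed

\section{Proof of Proposition \ref{prop:naive}}\label{app:naive}

Both firms set $S_i=D_i$. Put $h=1-H^\alpha$, $\ell=1-L^\alpha$ and
$\lambda=h(1-w)$. The naive firm chooses $H$ exactly when its gap lies in
\[
I=\bigl\{x\in[0,1]: (p-c)\,[d(hx)-d(\ell x)]>c_A(H-L)\bigr\}.
\]
When $\ell x\le b$, the difference $d(hx)-d(\ell x)$ equals
$\Lambda q(\ell-h)x/[(1-hx)(1-\ell x)]$, which increases with $x$. When
$\ell x\ge b$, it equals $d(hx)$, which does not increase. Hence $I$ is an
interval. We use two further facts.
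\begin{itemize}
\item[(a)] For both firms, $\lambda x_i\le x_{i+1}\le x_i$ by \eqref{eq:dyn}. If
$x_i\in I$ and $A_i=H$, then demand is positive and $x_{i+1}=\lambda x_i$.
\item[(b)] An optimal plan has $A_i=H$ whenever $x_i\in I$. Otherwise, change
$A_i$ to $H$ and continue to meet demand exactly. This strictly raises $\pi_i$,
and by Lemma \ref{lem} and \eqref{eq:mono} it lowers no other $\pi_j$.
\end{itemize}

Suppose the naive firm uses $H$ exactly $k\ge1$ times. Since $I$ is an interval,
(a) shows that it does so in consecutive periods $s,\dots,s+k-1$, with gaps
$\xi,\lambda\xi,\dots,\lambda^{k-1}\xi$ for some $\xi$. Therefore
$J=[\lambda^{k-1}\xi,\,\xi]$ is contained in $I$.

Now let $x_i$ denote the gaps of an optimal plan. When all demand is met,
$x_{i+1}$ in \eqref{eq:dyn} is non-decreasing in $x_i$ and non-increasing in
$A_i$. The naive firm uses only $L$ before period $s$, so $x_s\le\xi$. Let
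$r\le s$ be the first period with $x_r\le\xi$, and note that $r+k-1\le N$.
\begin{itemize}
\item[(i)] Suppose the optimal plan has no $H$ before period $r$. Then $x_r$ is
also the naive firm's gap in period $r$, which is at least $\xi$. So $x_r=\xi$.
By (a), the $k$ gaps $x_r,\dots,x_{r+k-1}$ lie in $J$, and (b) gives $k$ high
advertisements.
\item[(ii)] Suppose it has an $H$ before period $r$. Then $r>1$ and
$x_{r-1}>\xi$. By (a), the $k-1$ gaps $x_r,\dots,x_{r+k-2}$ lie in $J$. By (b),
they give $k-1$ high advertisements in addition to the earlier one. \qed
\end{itemize}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Since $D_i\le d(0)=\Lambda(1-q)\le S$, every sequence meets all demand, and
\[
\Pi=p\sum_{i=1}^N d(y_i^A)-cSN-c_A\sum_{i=1}^N A_i .
\]
Sorting leaves the last two terms unchanged, and by \eqref{eq:mono} it lowers no
$d(y_i^A)$. So sorting does not lower the profit, and an optimal sequence has
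$D_i=\bar D_i$ for all $i$. These facts are all that Appendix \ref{app:ties}
takes from Proposition \ref{prop:main}, so its argument applies with the
capacity held at $S$. \qed

\end{appendices}
\end{document}
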